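\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{A short proof of the constrained P\'olya representation\\ with polynomial degree bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magron, Mai, Ebihara and Waki bound positive maximal singular values by means of a P\'olya-type representation of even polynomials, whose degree grows polynomially in the inverse of the accuracy.
We give a short proof of their theorem, including the degree bound.
The multipliers are given by a formula: up to a multinomial factor and a common scalar, each coefficient is the amount by which a constraint is violated at a grid point.
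One elementary estimate then shows that the remainder has nonnegative coefficients.
No approximation theorem or earlier Positivstellensatz is needed, and the feasible set may have empty interior.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We write $\N=\{0,1,\dots\}$, $\R_+=[0,\infty)$ and $[m]=\{1,\dots,m\}$.
The positive maximal singular value (PMSV) $\sigma_+(M)$ of a matrix $M\in\R^{n\times n}$ is the largest value of $\|My\|_2$ over $y\in\R^n_+$ with $\|y\|_2\le1$.
It arises in the study of linear systems driven by nonnegative inputs \citep{ebihara}.
Substituting $y=x^2:=(x_1^2,\dots,x_n^2)$ expresses $\sigma_+(M)^2$ as the value of a polynomial optimization problem
\begin{equation}\label{eq:pop}
f^\star:=\sup_{x\in S}f(x),\qquad S:=\{x\in\R^n : g_j(x)\ge0,\ j\in[m]\},
\end{equation}
with $f=\|Mx^2\|_2^2$, $g_1=1-\sum_i x_i^4$ and $g_2=1$.
These polynomials are \emph{even}, meaning that they are polynomials in $x^2$.
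An even polynomial with nonnegative coefficients is called a \emph{sum of monomial squares}.

For problems \eqref{eq:pop} with even data, \citet{source} propose semidefinite relaxations with blocks of prescribed size.
Their convergence analysis rests on the representation
\begin{equation}\label{eq:rep}
\theta^k(f+\varepsilon)=\sum_{j\in[m]}\sigma_jg_j,\qquad \theta:=1+\|x\|_2^2,
\end{equation}
of an even polynomial $f$ that is nonnegative on $S$. Here the $\sigma_j$ are sums of monomial squares, and $k$ is polynomial in $1/\varepsilon$.

\paragraph{Contributions.}
We prove this theorem by writing the multipliers down, in \eqref{eq:mult} below, and checking the coefficients of the remainder.
The check uses a single observation (Lemma~\ref{lem:coef}).
Suppose that the normalized coefficients of a form of high degree are samples of a Lipschitz function $\varphi$. After multiplication by a fixed form $P$, they are samples of $P\varphi$ up to an error $O(1/N)$, where $N$ is the degree of the product.
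When $P$ is a constraint and $\varphi$ is its negative part, $-P\varphi$ is the usual quadratic penalty.
This reduces the theorem to a pointwise inequality.

The only result we quote is the classical {\L}ojasiewicz inequality, which the earlier proof also uses and which serves only to obtain the rate.
For completeness, Appendix~\ref{sec:exp} proves the case we need, with an explicit exponent.

\paragraph{Related works.}
Representations with nonnegative coefficients go back to \citet{polya}; see \citet{powers} for degree bounds.
The case $\varphi=1$ of Lemma~\ref{lem:coef} is the computation behind their results.
The constrained version, without a degree bound, is due to \citet{dickinson}.

\citet{source} refer for their proof to \citet{maimagron}, and the even case is treated in full by \citet{mmlt}.
The method of \citet{maimagron} has three stages.
Lipschitz weights are first built one constraint at a time, using the {\L}ojasiewicz inequality and Kirszbraun's extension theorem.
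They are then approximated uniformly by Bernstein polynomials.
Finally, an effective Positivstellensatz for positive forms is applied to the remainder, whose degree and size depend on $\varepsilon$.
We keep from that work the use of Bernstein polynomials of nonsmooth weights, the homogenization, and identity \eqref{eq:ball}.
The first stage becomes a formula, and Lemma~\ref{lem:coef} replaces the other two.

The quadratic penalty is classical, and our pointwise inequality \eqref{eq:penalty} is essentially Proposition~1 of \citet{hkvz}.
They combine it with a lifting and with effective Positivstellens\"atze on a cube.
Their linear programming certificates contain products of the constraints, which \eqref{eq:rep} does not allow.
Bernstein polynomials also appear in the effective Putinar theorem of \citet{bmp}. On the dual side, \citet{plavala} uses them to prove convergence of a de Finetti hierarchy with inequality constraints.

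\section{Proving the extended P\'olya representation}
\label{sec:polya}

The following is Theorem~1 of \citet{source}, where the second statement carries the additional assumption that $S$ has nonempty interior.
As in \citet[Corollary~2]{mmlt}, the constants depend on $S$ through the polynomials describing it.
We use the convention $\deg 0=0$.

\begin{thm}\label{thm:main}
Consider even polynomials $f,g_1,\dots,g_m$ with $g_1=L-\|x\|_2^2$, $L>0$, and $g_m=1$.
Suppose that $f\ge0$ on the set $S$ of \eqref{eq:pop}, and put $d_f:=\lfloor\deg(f)/2\rfloor+1$.
\begin{enumerate}
\item For each $\varepsilon>0$ there is $K_\varepsilon$ such that, for every integer $k\ge K_\varepsilon$, identity \eqref{eq:rep} holds with sums of monomial squares $\sigma_j$ satisfying $\deg(\sigma_jg_j)\le2(k+d_f)$, $j\in[m]$.
\item There are $\bar c,c>0$, depending only on $f,g_1,\dots,g_m$, such that one can take $K_\varepsilon=\bar c\,\varepsilon^{-c}$ for all $\varepsilon>0$.
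\end{enumerate}
\end{thm}

We work with forms (homogeneous polynomials) in $z=(z_0,\dots,z_n)$. Set
\[
\Theta:=z_0+\dots+z_n,\qquad \Delta:=\{u\in\R_+^{n+1}:\Theta(u)=1\},\qquad t^-:=\max(-t,0).
\]
For $\gamma\in\N^{n+1}$, let $|\gamma|:=\sum_i\gamma_i$ and $\gamma!:=\prod_i\gamma_i!$.
We denote by $[H]_\gamma$ the coefficient of $z^\gamma$ in $H$ divided by $|\gamma|!/\gamma!$.
Thus $[\Theta^N]_\gamma=1$ whenever $|\gamma|=N$.
For integers $N\ge1$, $e\ge0$ and a function $\varphi$ on $[-1,1]^{n+1}$, define
\[
B_{N,e}(\varphi):=\sum_{|\alpha|=N-e}\frac{|\alpha|!}{\alpha!}\,\varphi\Big(\frac{\alpha}{N}\Big)\,z^\alpha .
\]
The sum is zero if $N<e$. If $N\ge e$, then $B_{N,e}(1)=\Theta^{N-e}$.

\begin{lem}\label{lem:coef}
Let $P$ be a form of degree $e$, and let $\varphi$ be Lipschitz on $[-1,1]^{n+1}$.
There is a constant $C(P,\varphi)\ge0$ such that, for all $N\ge1$ and $|\gamma|=N$, the point $u:=\gamma/N\in\Delta$ satisfies
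\[
\Big|\big[P\,B_{N,e}(\varphi)\big]_\gamma-P(u)\varphi(u)\Big|\le\frac{C(P,\varphi)}{N}.
\]
\end{lem}

\begin{proof}
By linearity we may take $P=z^\beta$ with $|\beta|=e$.
Finitely many values of $N$ can be absorbed in the constant, so let $N\ge2e$. Then
\[
\big[z^\beta B_{N,e}(\varphi)\big]_\gamma
=\varphi\Big(u-\frac{\beta}{N}\Big)\,
\frac{\prod_{i=0}^n\gamma_i(\gamma_i-1)\cdots(\gamma_i-\beta_i+1)}{N(N-1)\cdots(N-e+1)},
\]
where both sides vanish if $\gamma_i<\beta_i$ for some $i$.
The first factor is $\varphi(u)+O(1/N)$.
The fraction is a product of $e$ ratios $(\gamma_i-a)/(N-b)$ with $0\le a,b<e$, in which the index $i$ occurs $\beta_i$ times. Each ratio satisfies
\[
\Big|\frac{\gamma_i-a}{N-b}-u_i\Big|=\frac{|bu_i-a|}{N-b}\le\frac{2e}{N}.
\]
All $e+1$ factors are bounded, so their product is $u^\beta\varphi(u)+O(1/N)$, uniformly in $\gamma$.
\end{proof}

We now prove the homogeneous form of the theorem.

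\begin{prop}\label{prop:hom}
Let $F,G_1,\dots,G_m$ be forms of degrees $d\ge1,d_1,\dots,d_m$, with $G_m=1$.
Suppose that $F\ge0$ at every point of $\Delta$ where all the $G_j$ are nonnegative.
Then there are $C,c>0$ such that, for all $\eta>0$ and all integers $k\ge C\eta^{-c}$,
\begin{equation}\label{eq:hom}
\Theta^k(F+\eta\,\Theta^d)=\sum_{j\in[m]}T_jG_j,
\end{equation}
where each $T_j$ has nonnegative coefficients and $\deg(T_jG_j)\le k+d$.
\end{prop}

\begin{proof}
Consider the quadratic penalty
\[
V:=\sum_{j<m}(G_j^-)^2=-\sum_{j<m}G_j\,G_j^- .
\]
The {\L}ojasiewicz inequality \citep[Corollary~2.6.7]{bcr} states that if $p,q$ are continuous semialgebraic functions on a compact semialgebraic set, and $p$ vanishes wherever $q$ does, then $|p|^c\le C_0|q|$ for some $c,C_0\ge1$.
By hypothesis it applies to $F^-$ and $V$, so
\begin{equation}\label{eq:loj}
(F^-)^c\le C_0V\quad\text{on }\Delta .
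\end{equation}
With the constants of Lemma~\ref{lem:coef}, put
\[
C_1:=C(F,1)+\sum_{j<m}C(G_j,G_j^-),\qquad C:=C_0(1+C_1)^c .
\]
Given $\eta>0$ and $k\ge C\eta^{-c}$, let $\delta:=\eta/(1+C_1)$ and $N:=k+d$, so that $N\delta^c\ge C_0$.
In particular $(N\delta)^c\ge N\delta^c\ge1$, whence $1/N\le\delta$.
Moreover, \eqref{eq:loj} gives $(F^-/\delta)^c\le NV$. Since $t\le1+t^c$ for $t\ge0$, we get $F^-/\delta\le1+NV$, and therefore
\begin{equation}\label{eq:penalty}
F+\delta+\delta NV\ge0\quad\text{on }\Delta .
\end{equation}

Define the multipliers by
\begin{equation}\label{eq:mult}
T_j:=\delta N\,B_{N,d_j}(G_j^-)\quad(j<m),\qquad
T_m:=\Theta^kF+\eta\,\Theta^N-\sum_{j<m}T_jG_j .
\end{equation}
Then \eqref{eq:hom} holds, each $T_jG_j$ is zero or a form of degree $N$, and $T_j$ has nonnegative coefficients for $j<m$.
It remains to check $T_m$. Let $|\gamma|=N$ and $u=\gamma/N$.
Apply Lemma~\ref{lem:coef} to $\Theta^kF=F\,B_{N,d}(1)$ and to each $G_jB_{N,d_j}(G_j^-)$.
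As $1/N\le\delta$, the resulting errors in $[T_m]_\gamma$ total at most $C_1\delta$. Hence
\[
[T_m]_\gamma\ \ge\ F(u)+\eta+\delta NV(u)-C_1\delta\ =\ F(u)+\delta+\delta NV(u)\ \ge\ 0
\]
by \eqref{eq:penalty}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d:=d_f$. Let $F$ and $G_j$ be the forms of degrees $d$ and $\deg(g_j)/2$ with $F(1,x^2)=f(x)$ and $G_j(1,x^2)=g_j(x)$.
Take $u\in\Delta$ with all $G_j(u)\ge0$.
If $u_0=0$, then $F(u)=0$, because $2d>\deg f$ makes $F$ divisible by $z_0$.
If $u_0>0$, then the point with coordinates $x_i=\sqrt{u_i/u_0}$ lies in $S$, and $F(u)=u_0^df(x)\ge0$.

So Proposition~\ref{prop:hom} applies. For $k\ge C\eta^{-c}$, substituting $z=(1,x^2)$ in \eqref{eq:hom} gives a representation of $\theta^k(f+\eta\theta^d)$ with multipliers of the required type and degree.
Since $g_1=(1+L)-\theta$, another such representation is
\begin{equation}\label{eq:ball}
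\eta\,\theta^k\big((1+L)^d-\theta^d\big)=\Big(\eta\sum_{i=0}^{d-1}(1+L)^{d-1-i}\,\theta^{k+i}\Big)g_1 .
\end{equation}
Add the two and take $\eta:=\varepsilon/(1+L)^d$.
This proves both statements, with $\bar c:=C(1+L)^{cd}$.
\end{proof}

The first statement alone does not require \eqref{eq:loj}.
For fixed $\delta>0$, the function $V$ is bounded away from zero on the compact set $\{u\in\Delta:F(u)\le-\delta\}$. Hence \eqref{eq:penalty} and $1/N\le\delta$ both hold for all large $N$.

\paragraph{The quartic constraint.}
For the PMSV problem, \citet{source} use $g_1=L-\sum_ix_i^4$ in place of the ball constraint.
Only \eqref{eq:ball} has to be replaced.
If $u\in\Delta$ and $G_1(u)\ge0$, then $u_i\le\sqrt L\,u_0$ for $i\in[n]$.
So the form $Az_0^d-2\Theta^d$ is nonnegative at $u$, where $A:=2(1+n\sqrt L)^d$.
Proposition~\ref{prop:hom}, applied to this form with $\eta=1$, represents $\theta^k(A-\theta^d)$ for all $k\ge k_0$, with $k_0$ independent of $\varepsilon$.
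Now take $\eta:=\varepsilon/A$, and add $\eta$ times this representation to that of $\theta^k(f+\eta\theta^d)$.
We obtain \eqref{eq:rep} for
\begin{equation}\label{eq:quartic}
k\ge\max\{k_0,\ CA^c\varepsilon^{-c}\}.
\end{equation}
For $\varepsilon\le1$, this threshold is again bounded by a multiple of $\varepsilon^{-c}$.
For large $\varepsilon$, the term $k_0$ cannot be omitted.
Indeed, take $n=m=2$, $L=1$, $f=1-x_1^2$ and $k=1$.
For every $\varepsilon$, the coefficient of $x_1^2x_2^2$ is $-1$ on the left of \eqref{eq:rep} and nonnegative on the right.

\section{Convergence of the semidefinite relaxations}
\label{sec:sdp}

For $s\ge1$, let $\Sigma_s$ be the cone of sums of squares of polynomials having at most $s$ terms each.
The relaxations of \eqref{eq:pop} introduced by \citet{source} are
\[
\rho_{k,s}:=\inf\Big\{\lambda\in\R:\ \theta^k(\lambda-f)=\sum_{j\in[m]}\sigma_jg_j,\ \ \sigma_j\in\Sigma_s,\ \ \deg(\sigma_jg_j)\le2(k+d_f)\Big\}.
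\]
Their convergence rate now follows without any assumption on the interior of $S$.

\begin{cor}\label{cor:rate}
Let $g_1,\dots,g_m$ be as in Theorem~\ref{thm:main}, with $S\ne\emptyset$, and let $f$ be any even polynomial.
There are $\bar c,c>0$ such that, for all $k,s\ge1$,
\[
f^\star\le\rho_{k,s}\le\rho_{k,1}\le f^\star+(\bar c/k)^{1/c}.
\]
\end{cor}

\begin{proof}
Evaluating a feasible identity on $S$ gives the first inequality, and $\Sigma_1\subseteq\Sigma_s$ gives the second.
For the third, apply Theorem~\ref{thm:main} to $f^\star-f$ with $\varepsilon=(\bar c/k)^{1/c}$.
\end{proof}

For the PMSV problem with $M\ne0$, write $f^\star-f=h+f^\star g_1$, where $h:=f^\star\sum_ix_i^4-f$ is nonnegative on all of $\R^n$.
The form attached to $h$ is nonnegative on $\Delta$, so it satisfies \eqref{eq:loj} trivially with $c=1$.
Applying \eqref{eq:quartic} to $h$ and adding $f^\star\theta^kg_1$ yields
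$0\le\rho_{k,s}-\sigma_+(M)^2=O(1/k)$ as $k\to\infty$.

\appendix
\section{An explicit exponent}
\label{sec:exp}

This appendix is not needed if one accepts the {\L}ojasiewicz inequality.
It proves \eqref{eq:loj} directly and shows that $c$ can be chosen in terms of $n$ and the degrees alone.
Exponents of this kind are known \citep{basu}, and perturbing by a sum of high powers is a standard device \citep{bpr}.

\begin{lem}
In the setting of Proposition~\ref{prop:hom}, let $D:=1+\max\{d,2d_1,\dots,2d_m\}$ and $R:=(D+1)^{n+1}$.
Then \eqref{eq:loj} holds with $c=R+1$ and some $C_0\ge1$.
\end{lem}

\begin{proof}
The claim is trivial if some $G_j$ is a negative constant, so assume $V(0)=0$.
For each $\lambda\ge1$, choose a minimizer $w=w(\lambda)$ of
\[
H_\lambda:=F+\lambda V+\lambda^{-1}(z_0^D+\dots+z_n^D)
\]
on $[0,1]^{n+1}$, and put $t(\lambda):=F(w)$.
From $H_\lambda(w)\le H_\lambda(0)=0$ we get $t(\lambda)\le0$ and $V(w)=O(1/\lambda)$.
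By homogeneity, $F\ge0$ at every zero of $V$ in the cube.
Compactness therefore gives $t(\lambda)\to0$ as $\lambda\to\infty$.

Let $J:=\{j:G_j(w)<0\}$ and $V_J:=\sum_{j\in J}G_j^2$.
The function $V$ is continuously differentiable and has the same gradient as $V_J$ at $w$.
Minimality gives $w_i(1-w_i)\,\partial_iH_\lambda(w)=0$ for each $i$. In other words, $w$ solves
\[
z_i^{D+1}=z_i^D+\frac{\lambda}{D}\,z_i(1-z_i)\,\partial_i(F+\lambda V_J),\qquad i=0,\dots,n .
\]
The right sides have total degree at most $D$ in $z$.
Treating $\lambda$ as an indeterminate, we can thus use these equations repeatedly to reduce each of $1,F,\dots,F^R$ to an $\R[\lambda]$-linear combination of the $R$ monomials with all exponents at most $D$.
The $R+1$ reduced polynomials are linearly dependent over $\R(\lambda)$.
Clearing denominators gives a nonzero polynomial $Q_J(\lambda,t)$ of degree at most $R$ in $t$, such that $Q_J(\lambda,t(\lambda))=0$ for every $\lambda\ge1$ that leads to the set $J$.

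Let $q_J\in\R[t]\setminus\{0\}$ be the leading coefficient of $Q_J$ with respect to $\lambda$.
Dividing the last equation by the highest power of $\lambda$ shows that $q_J(t(\lambda))=O(1/\lambda)$.
Since $\deg q_J\le R$, we also have $|t|^R=O(|q_J(t)|)$ near $t=0$.
There are finitely many sets $J$, so $t(\lambda)=O(\lambda^{-1/R})$ as $\lambda\to\infty$.

On $\Delta$ we have $F+\lambda V\ge H_\lambda-1/\lambda\ge t(\lambda)-1/\lambda$. Hence, for some $C_2>0$ and all large $\lambda$,
\[
F+\lambda V\ge-C_2\lambda^{-1/R}\quad\text{on }\Delta .
\]
As $F$ is bounded on $\Delta$, enlarging $C_2$ makes this true for all $\lambda>0$.
At a point $u\in\Delta$ with $F(u)<0$, take $\lambda=(2C_2/F^-(u))^R$.
Then $\lambda V(u)\ge F^-(u)/2$, that is, $F^-(u)^{R+1}\le2(2C_2)^RV(u)$.
At all other points \eqref{eq:loj} is trivial.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baldi et~al.(2022)]{bmp}
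L.~Baldi, B.~Mourrain and A.~Parusi\'nski (2022).
On {\L}ojasiewicz inequalities and the effective Putinar's Positivstellensatz.
arXiv:2212.09551.

\bibitem[Basu and Mohammad-Nezhad(2022)]{basu}
S.~Basu and A.~Mohammad-Nezhad (2022).
Improved effective {\L}ojasiewicz inequality and applications.
arXiv:2211.10034.

\bibitem[Basu et~al.(2006)]{bpr}
S.~Basu, R.~Pollack and M.-F.~Roy (2006).
\emph{Algorithms in Real Algebraic Geometry}, 2nd edition. Springer.

\bibitem[Bochnak et~al.(1998)]{bcr}
J.~Bochnak, M.~Coste and M.-F.~Roy (1998).
\emph{Real Algebraic Geometry}. Springer.

\bibitem[Dickinson and Povh(2015)]{dickinson}
P.~J.~C.~Dickinson and J.~Povh (2015).
On an extension of P\'olya's Positivstellensatz.
\emph{Journal of Global Optimization} 61, 615--625.

\bibitem[Ebihara et~al.(2021)]{ebihara}
Y.~Ebihara, H.~Waki, V.~Magron, N.~H.~A.~Mai, D.~Peaucelle and S.~Tarbouriech (2021).
$l_2$ induced norm analysis of discrete-time LTI systems for nonnegative input signals and its application to stability analysis of recurrent neural networks.
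\emph{European Journal of Control} 62, 99--104.

\bibitem[Heijmans-Kuryatnikova et~al.(2026)]{hkvz}
O.~Heijmans-Kuryatnikova, J.~C.~Vera and L.~F.~Zuluaga (2026).
Degree bounds for Positivstellens\"atze of general semialgebraic sets.
arXiv:2605.15821.

\bibitem[Magron et~al.(2022)]{source}
V.~Magron, N.~H.~A.~Mai, Y.~Ebihara and H.~Waki (2022).
Tractable semidefinite bounds of positive maximal singular values.
arXiv preprint, February 2022.

\bibitem[Mai and Magron(2021)]{maimagron}
N.~H.~A.~Mai and V.~Magron (2021).
On the complexity of Putinar--Vasilescu's Positivstellensatz.
arXiv:2104.11606.

\bibitem[Mai et~al.(2022)]{mmlt}
N.~H.~A.~Mai, V.~Magron, J.-B.~Lasserre and K.-C.~Toh (2022).
Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant.
arXiv:2209.06175.

\bibitem[Pl\'avala(2026)]{plavala}
M.~Pl\'avala (2026).
Tomography shows that the de Finetti hierarchy is complete for global inequality constraints.
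arXiv:2612.05103.

\bibitem[P\'olya(1928)]{polya}
G.~P\'olya (1928).
\"Uber positive Darstellung von Polynomen.
\emph{Vierteljahrsschrift der Naturforschenden Gesellschaft in Z\"urich} 73, 141--145.

\bibitem[Powers and Reznick(2001)]{powers}
V.~Powers and B.~Reznick (2001).
A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra.
\emph{Journal of Pure and Applied Algebra} 164, 221--229.

\end{thebibliography}

\end{document}
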